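# Nearly Tight Approximation Bounds for Disjunctive Tests under the Randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Morishita and Nakaya proved that it is NP-hard to find the positive disjunction, or conjunction, of given tests that splits a relation with minimum entropy or minimum intraclass variance. We study how well these minima can be approximated in terms of the number $n$ of records, with the number of tests unrestricted. A deterministic polynomial-time algorithm attains the ratio $O(n\ln\ln n/\ln^3 n)$ for the entropy and $O(n\ln\ln n/\ln^2 n)$ for the intraclass variance. We prove that neither of the exponents 3 and 2 can be raised, unless 3SAT with $N$ clauses has a randomized $2^{O(N^{1-\varepsilon})}$-time algorithm for some $\varepsilon>0$. If 3SAT merely has no randomized $2^{O(N^{\varepsilon})}$-time algorithm for some $\varepsilon>0$, the best ratios are still $n/(\ln n)^{\Theta(1)}$.

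***key words:*** *decision trees, regression trees, disjunctions, entropy, hardness of approximation*

## 1. Introduction

A decision tree or a regression tree is usually grown one node at a time. At each node one looks for a test that makes the objective attribute as homogeneous as possible on both sides. Homogeneity is measured by the entropy for a Boolean attribute and by the intraclass variance for a numeric one. Conjunctions and disjunctions of simple tests can split far better than any single test. However, Morishita and Nakaya [15, Theorem 5.1] showed that finding the best positive conjunction or disjunction is NP-hard. Their theorem leaves open whether a nearly best one can be found.

Later work has mostly concerned the number of misclassified records. Feldman [7] proved it NP-hard to distinguish data on which some conjunction has accuracy $1-\varepsilon$ from data on which none exceeds $1/2+\varepsilon$. Feldman, Guruswami, Raghavendra and Wu [8] extended the second case to all halfspaces, which excludes every constant ratio for our problems. Minimizing the number of errors is the positive-negative partial set cover problem of Miettinen [12], a variant of red-blue set cover [3]. For $d$ sets, which correspond to our tests, red-blue set cover is NP-hard to approximate within $2^{\log^{1-o(1)}d}$ [3], [6]. Chlamtáč, Makarychev and Vakilian [4] give the ratio $\tilde O(d^{1/3})$, and they exclude roughly $d^{1/4-\varepsilon}$ under the Hypergraph Dense-vs-Random Conjecture.

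We determine the best polynomial-time ratio as a function of the number $n$ of records, including the exponent of the logarithm. Under the randomized Satisfiability Hypothesis (Subsection 2.4), it is

$$n/(\ln n)^{3\pm o(1)}\ \text{ for the entropy},\qquad n/(\ln n)^{2\pm o(1)}\ \text{ for the intraclass variance}.$$

Section 3 gives the algorithm, which needs no hypothesis. Section 4 gives the lower bound, our main result. Under the hypothesis, one cannot distinguish in polynomial time between a relation on which a disjunction makes only $\ln^{2+\varepsilon}n$ errors and one on which no positive disjunction removes more than one percent of the entropy. We also bound the time needed to gain each further power of $\ln n$. Section 5 obtains the ratio $n/(\ln n)^{\Theta(1)}$ assuming only that 3SAT is not in randomized subexponential time.

The lower bounds have two restrictions, and the algorithm explains both. First, they assume more than P $\ne$ NP. Every ratio $n/\ln^c n$ is attainable in quasi-polynomial time, so NP-hardness is not to be expected at this scale. Second, the hard instances have quasi-polynomially many tests, and they do not improve the bounds in terms of $d$ quoted above. With polynomially many tests our algorithm attains a ratio $n^{1-\Omega(1)}$. We do not determine the best exponent in that case.

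## 2. Preliminaries

### 2.1 Records and Disjunctions

The input is a relation $R$ of $n$ records and a nonempty set $S$ of $d$ tests, closed under negation and given by an $n\times d$ truth table. Each record $t$ has an objective value $t[A]$, which is rational or Boolean (0 or 1). We write $\mathit{poly}$ for a polynomial in the input length, and $\mu(R')$ for the average of $A$ over $R'\subseteq R$.

A disjunction $D$ of tests in $S$ *covers* the records that meet it. Its *sides* are the covered set $R_1$ and the rest $R_2$. Following [15], $D$ is *positive* if $\sum_{t\in R_1}(t[A]-\mu(R))\ge0$. The disjunction $T\vee\neg T$ is positive, and we call it the *trivial split*.

### 2.2 Splitting Criteria and Approximation Ratios

Let $ent(x)=-x\ln x-(1-x)\ln(1-x)$. We will use the bounds $ent(x)\le x\ln(e/x)\le2\sqrt x$. The entropy (for Boolean $A$) and the intraclass variance of $D$ are

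$$Ent(D)=\sum_{i=1,2}\frac{|R_i|}{n}\,ent(\mu(R_i)),\qquad Intra(D)=\frac1n\sum_{i=1,2}\sum_{t\in R_i}(t[A]-\mu(R_i))^2,$$

where an empty side contributes 0. Minimizing the intraclass variance exactly is the same as maximizing the interclass variance [15, Theorem 2.2].

An algorithm has *ratio* $\rho$ for $Ent$ or $Intra$ if it returns a positive disjunction whose value is at most $\rho$ times the minimum over positive disjunctions. A randomized algorithm must do so with probability at least $2/3$.

If we replace $A$ by $1-A$, negation turns positive conjunctions into positive disjunctions with the same values, and conversely. Hence all our results on ratios also hold for positive conjunctions.

### 2.3 Errors of a Disjunction

For Boolean $A$, call a record *black* if $t[A]=1$ and *white* otherwise. A side with $x$ black and $y$ white records contributes

$$\psi(x,y)=x\ln\frac{x+y}{x}+y\ln\frac{x+y}{y}$$

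to $n\,Ent(D)$, and $xy/(x+y)$ to $n\,Intra(D)$. Both contributions are nondecreasing in $x$ and in $y$. An *error* of $D$ is a covered white record or an uncovered black record.

**Lemma 2.1:** If $D$ has at most $k\le n/2$ errors, then $Ent(D)\le ent(k/n)$ and $Intra(D)\le k/n$. If in addition $D$ is not positive, the trivial split has entropy at most $ent(k/n)$.

**Proof:** See Appendix. ∎

### 2.4 Hardness of Satisfiability

The *randomized Satisfiability Hypothesis* states that, for every $\varepsilon>0$, no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{O(N^{1-\varepsilon})}$. Its deterministic form is called SH in [14] and Almost-ETH by Manurangsi. See [19, Section 2.2], also for the equivalence of counting clauses and counting variables. We do not use the stronger Exponential Time Hypothesis, whose refutation has recently been announced (see [14], [18]).

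We need Dinur's quasi-linear PCP theorem [5], combined with the reduction to bounded occurrence in [16].

**Theorem 2.1:** There are a constant $\gamma>0$, an integer $\Delta$, and a polynomial-time map with the following properties. It takes a 3CNF formula with $N$ clauses to a 3CNF formula $\varphi$ with $M\le N(\ln N)^{O(1)}$ clauses, in which every variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least $\gamma M$ clauses of $\varphi$.

Throughout, $n$ and $M$ are assumed sufficiently large. Bounded values can be handled by trying all subsets of records or all assignments.

## 3. Computing Approximately Optimal Disjunctions

**Theorem 3.1:** Let $2\le\kappa\le n^{1/10}$. There are deterministic algorithms with ratio $O(n/(\kappa\ln n))$ for the entropy and ratio $O(n/\kappa)$ for the intraclass variance. They run in time $e^{4\kappa}\mathit{poly}$, and in time $\mathit{poly}$ if

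$$\ln\kappa\cdot\ln d\le(\ln^2n)/20.\tag{1}$$

**Corollary 3.1:** The ratios $O(n\ln\ln n/\ln^3n)$ for the entropy and $O(n\ln\ln n/\ln^2n)$ for the intraclass variance are attainable in polynomial time. If $d\le n^\alpha$ for a constant $\alpha\ge1$, so is the ratio $O(n^{1-1/(20\alpha)})$ for both.

**Proof:** Take $\kappa=\ln^2n/\ln\ln n$. If (1) fails, then $\ln d>\kappa/40$, so $e^{4\kappa}$ is polynomial in $d$. For the second claim take $\kappa=n^{1/(20\alpha)}$. ∎

### Finding a Disjunction with Few Errors

The next lemma combines two methods. One enumerates unions of groups, as Alon, Panigrahy and Yekhanin [2] do for the nearest codeword problem. The other repeatedly separates frequent from rare white records, in the spirit of [4] and of the container method [11].

**Lemma 3.1:** Let $A$ be Boolean, and let $k$ be a given integer with $0\le k\le\kappa$. If some disjunction has at most $k$ errors, then one with at most $(k/\kappa)^2n$ errors can be found within the time bounds of Theorem 3.1.

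**Proof:** The *white set* of a test is the set of white records that meet it. For a set $Y$ of white records, let $D(Y)$ be the disjunction of all tests whose white sets lie in $Y$. Say that $Y$ *serves* the black records covered by $D(Y)$. The number of errors of $D(Y)$ is at most $|Y|$ plus the number of unserved black records.

By assumption, some $Y^*$ with $|Y^*|\le k$ serves all but at most $k$ black records. If $k=0$, return $D(\emptyset)$. Otherwise put $u=k/\kappa$, and note that $u^2n\ge kn^{4/5}$.

For the first time bound, divide the white records into $g=\lceil4k/u^2\rceil$ groups of size at most $n/g+1$. Try every union $Y$ of at most $k$ groups. One union includes $Y^*$, and it gives at most $u^2n/4+2k\le u^2n$ errors. The number of unions is at most

$$(eg/k)^k\le(5e/u^2)^{u\kappa}\le e^{4\kappa}.$$

Now assume (1). For each white set $F$ with $|F|\le k$, compute a set $H(F)$ as follows. Start with the family $\mathcal F$ of all white sets of size at most $k$. Call a record *frequent* if it lies in more than $|\mathcal F|/\sqrt n$ members of the current family. While $F$ has an infrequent record, select one and restrict $\mathcal F$ to the members containing it. Let $H(F)$ be the set of frequent records at the end. Then $F\subseteq H(F)$ and $|H(F)|\le k\sqrt n$.

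The family always contains $F$, so there are at most $J=2\ln d/\ln n$ selections. The selected records determine $H(F)$. Hence the white sets $F\subseteq Y^*$ yield at most $(k+1)^J\le\kappa^{2J}\le n^{1/5}$ distinct sets $H(F)$. Every black record served by $Y^*$ is served by one of these.

Starting from $Y=\emptyset$, repeatedly add a set $H(F)$ that serves the most records not yet served. If $y>k$ black records are unserved, a step serves at least $(y-k)/n^{1/5}$ of them. After at most $\lceil n^{1/5}\ln n\rceil$ steps we have $y\le k$. Then $D(Y)$ has at most $\lceil n^{1/5}\ln n\rceil k\sqrt n+k\le kn^{4/5}$ errors. ∎

### Proof of Theorem 3.1

*Entropy.* Run Lemma 3.1 for every $k\le\kappa$. Return the best positive disjunction among the results and the trivial split.

Let $D^*$ be optimal, and put $\Phi=n\,Ent(D^*)$ and $\rho=8n/(\kappa\ln n)$. Let $\nu$ be the size of the smaller color class. We may assume that the trivial split misses the ratio $\rho$, so that

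$$\rho\,\Phi<n\,ent(\nu/n)\le\min\{n,\ \nu\ln(en)\}.\tag{2}$$

Let $k$ be the sum of the minority counts on the two sides of $D^*$. Since $\psi(a,a)\ge a$, we have $k\le\Phi$, and (2) gives $k<\nu n^{-4/5}$. If one color had a weak majority on both sides, we would have $k\ge\nu$. So the sides have strict majorities of different colors. As $D^*$ is positive, the covered side is the black one, and $k$ is the number of errors of $D^*$.

If $k=0$, we find a disjunction without errors, which is positive and optimal. Otherwise each side has at least $\nu-k\ge k\sqrt n$ records, so the minority terms of $\psi$ give $\Phi\ge(k/2)\ln n$. With (2), this yields $k<\kappa/4$. By Lemmas 3.1 and 2.1, some positive candidate has entropy at most

$$ent\big((k/\kappa)^2\big)\le\frac{2k}{\kappa}\le\frac{4\Phi}{\kappa\ln n}\le\rho\,Ent(D^*).$$

*Intraclass variance.* There are at most $n+1$ ways to color the records by a threshold on $A$. Run Lemma 3.1 for each of them and every $k\le\kappa$. Among the results and the trivial split, return the best disjunction that is positive for $A$.

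Let $D^*$ be optimal, with side averages $\mu_1\ge\mu_2$. Put $\Phi=n\,Intra(D^*)$ and $g=\mu_1-\mu_2$. If a side is empty or $g=0$, the trivial split is optimal. Otherwise color $t$ black when $t[A]\ge(\mu_1+\mu_2)/2$, and let $k$ count the errors of $D^*$. Each error contributes at least $g^2/4$ to $\Phi$, so $kg^2\le4\Phi$.

The sum of squares of the trivial split is $\Phi+g^2|R_1||R_2|/n\le\Phi+g^2n/4$. If $k>\kappa$, this is at most $(1+n/\kappa)\Phi$.

If $k\le\kappa$, Lemma 3.1 finds a disjunction $D$ that differs from $D^*$ on at most $k(1+n/\kappa)$ records. Let $f(t)=\mu_1$ if $D$ covers $t$, and $f(t)=\mu_2$ otherwise. Then

$$\sum_t(t[A]-f(t))^2\le2\Phi+2g^2k(1+n/\kappa)\le(10+8n/\kappa)\Phi.$$

The left side is at least $n\,Intra(D)$, which suffices if $D$ is positive. With $\mu=\mu(R)$, the left side also equals

$$\sum_t(t[A]-\mu)^2+\sum_t(f(t)-\mu)^2-2g\sum_{t\text{ covered by }D}(t[A]-\mu).$$

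If $D$ is not positive, this is at least the sum of squares of the trivial split. ∎

## 4. Intractability of Computing Better Disjunctions

When the two colors are equally frequent, the trivial split has entropy $\ln2$ and intraclass variance $1/4$.

**Theorem 4.1:** Assume the randomized Satisfiability Hypothesis. Fix $\theta>2$, $0\le\theta'<\theta$ and $0<\eta\le1/2$. On relations with equally many black and white records, no randomized algorithm running in time $\exp(\ln^{\theta'}n)\,\mathit{poly}$ distinguishes the following cases.

(a) Some positive disjunction has at most $\ln^\theta n$ errors.

(b) Every positive disjunction has entropy at least $(1-\eta)\ln2$ and intraclass variance at least $(1-\eta)/4$.

Moreover, no such algorithm has ratio $O(n/\ln^{\theta+1}n)$ for the entropy or ratio $O(n/\ln^\theta n)$ for the intraclass variance.

The case $\theta'=0$ shows that, under the hypothesis, the exponents 3 and 2 in Corollary 3.1 are optimal. The exponent in the time bound is optimal as well, by Theorem 3.1 with $\kappa=\ln^\theta n$.

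### From Systems of Queries to Relations

A *system of width $w$* consists of a set $V$ of at least three *labels* and a probability distribution on *queries*. A query is a family of subsets of $V$, each of size at most $w$. A set $\Lambda\subseteq V$ *passes* a query if it includes a member of that query.

The system is *complete* if some $\Lambda$ with $|\Lambda|\le w$ passes every query. It is *$L$-sound* if every $\Lambda$ with $|\Lambda|\le L$ passes a random query with probability at most $1/L$. An $L$-sound system is also $L'$-sound for $L'\le L$.

We turn a system into a relation by means of a random disperser. Umans [17] used dispersers to amplify gaps for other minimization problems.

Let $s=\lceil2\ln|V|/\eta\rceil$, and let $L$ be an integer with $ws\le\eta L$. Take $L$ black and $L$ white records. Make the following random choices independently.

- For each label $v$, draw $s$ uniform white records with replacement, forming a set $W(v)$.
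- For each black record $b$, draw a query.

For every $b$ and every member $Q$ of its query, create a test met exactly by $b$ and the records in $\bigcup_{v\in Q}W(v)$. Add one test met by no record. Finally add the negations of all these tests.

**Proposition 4.1:** If the system is complete, some positive disjunction has at most $ws$ errors. If it is $L$-sound, case (b) holds with probability $1-o(1)$ as $L\to\infty$.

**Proof:** Suppose that $\Lambda$ passes every query and $|\Lambda|\le w$. For each $b$ choose a test with $Q\subseteq\Lambda$. The disjunction of these tests covers all black records, so it is positive. It covers at most $ws$ white records.

Now suppose that the system is $L$-sound. Call a set $Y$ of white records *small* if $|Y|\le(1-\eta)L$, and put $\Lambda(Y)=\{v: W(v)\subseteq Y\}$. For small $Y$, the labels enter $\Lambda(Y)$ independently, each with probability at most $e^{-\eta s}\le|V|^{-2}$. So the probability that $|\Lambda(Y)|\ge L$ for some small $Y$ is at most $2^L|V|^L|V|^{-2L}=o(1)$.

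Fix sets $W(v)$ for which this does not happen. For a small $Y$, the probability that $\Lambda(Y)$ passes at least $\eta L$ of the drawn queries is at most $2^LL^{-\eta L}$. Summed over all small $Y$, this is still $o(1)$. Assume that none of these events occurs.

Consider a disjunction of unnegated tests whose covered white records form $Y$. It covers $b$ only if $\Lambda(Y)$ passes the query of $b$. On the other hand, a negated test alone covers at least $L-ws\ge(1-\eta)L$ white records. Therefore

$$\text{every disjunction covers at least }(1-\eta)L\text{ white or fewer than }\eta L\text{ black records.}\tag{3}$$

A positive disjunction covers at least as many black records as white ones. By (3), one of its sides has at least $(1-\eta)L$ records of each color. By the monotonicity noted in Subsection 2.3, this side alone gives both bounds in (b). ∎

### Dividing a Formula into Blocks

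Let $\varphi$ come from Theorem 2.1, and put $K=\lceil\sqrt M\rceil$. We arrange $\varphi$ into $O(K)$ blocks of size $O(K)$. This step is a deterministic version of the birthday repetition of Aaronson, Impagliazzo and Moshkovitz [1].

Divide the variables into $K$ *variable blocks* of size at most $3K$. A clause shares a variable block with fewer than $9\Delta K$ other clauses. Greedy coloring therefore divides the clauses into $9\Delta K$ *clause blocks*, so that two clauses in one block never touch the same variable block. In particular, a clause block has at most $K$ clauses. Blocks may be empty, and their total number is $w=(9\Delta+1)K$.

A *value* of a variable block is an assignment to its variables. A value of a clause block is a choice of one literal from each of its clauses. Each block has at most $8^K$ values. Two values *conflict* if one falsifies a literal chosen by the other.

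If $\varphi$ is satisfiable, we can give all blocks values without a conflict. Otherwise, any choice of values defines an assignment that falsifies at least $\gamma M$ clauses. Each such clause gives a conflicting pair of blocks, and different clauses give different pairs. Putting $\delta=\gamma/(4(9\Delta+1)^2)$, we obtain

$$\text{if }\varphi\text{ is unsatisfiable, every choice of values has at least }\delta w^2\text{ conflicting pairs.}\tag{4}$$

### Tags and Cliques

We would like a query to ask for conflict-free values on a random set of $O(\ln L)$ blocks. The difficulty is that $L$ labels can be combined on those blocks in up to $\exp(O(\ln^2L))$ ways, too many for a union bound. We therefore attach tags to the values and require the labels to form a clique in a random graph. This confines almost all of each combination to one of $L^{O(1)}$ small sets.

A *label* is a triple consisting of a block, one of its values, and a *tag* in $\{0,1\}^{2w}$. Two labels conflict if their values do. Since $K\le w/10$, the set $V$ of labels satisfies $|V|\le w8^K4^w\le e^{2w}$. Let $G$ be a random graph on $V$ in which every pair is an edge independently with probability $1/2$.

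Suppose that $w^{2/3}\le\ln L=o(w)$, and put

$$p=\lceil(360/\delta)^2\ln L\rceil\le w.$$

To draw a query, choose a uniform set $P$ of $p$ blocks. The members of the query are the conflict-free cliques of $G$ consisting of one label from each block of $P$.

**Proposition 4.2:** With probability $1-o(1)$ over $G$, this system of width $w$ is complete if $\varphi$ is satisfiable, and $L$-sound otherwise.

The proof uses three lemmas. The first says that the cliques inside any set of labels lie mostly in one sparse graph.

**Lemma 4.1:** With probability $1-o(1)$, the following holds for every $\Lambda\subseteq V$ of size $\lambda\ge2$. There is a set $E$ of at most $10w\lambda$ pairs in $\Lambda$ such that every clique $Q\subseteq\Lambda$ with $|Q|\le p$ has at most $10p\ln\lambda$ pairs outside $E$.

**Proof:** Put $f=10p\ln\lambda$ and start with $E=\emptyset$. While some such clique has more than $f$ pairs outside $E$, add all its pairs to $E$.

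Suppose that this ends with $|E|=m$. Then $E$ consists of edges of $G$, and it is the set of pairs spanned by at most $m/f$ subsets of $\Lambda$ of size at most $p$. For fixed $\Lambda$ and $m$, the number of sets of $m$ pairs that can be spanned in this way is at most

$$(\lambda+1)^{pm/f}\le\lambda^{2pm/f}=e^{m/5}.$$

Each of them lies in $G$ with probability $2^{-m}$. Hence the probability that $m>10w\lambda$ for some $\Lambda$ is at most

$$\sum_{\lambda\ge2}e^{2w\lambda}\sum_{m>10w\lambda}e^{m/5}2^{-m}\le\sum_{\lambda\ge2}3e^{-2.9w\lambda}=o(1).\qquad∎$$

**Lemma 4.2:** Let $G$ have the property in Lemma 4.1, and let $|\Lambda|\le L$. There are at most $L^{20}$ subsets of $\Lambda$, each of size at most $w^{3/2}$, such that every clique $Q\subseteq\Lambda$ with $|Q|\le p$ has all but at most $\delta p/4$ of its labels in one of them.

**Proof:** We first describe one round. Let $x\ge w^{3/2}$ and $|\Lambda|\le x$, and put $z=\sqrt{20p\ln x}$. We find at most $x+1$ subsets of size at most $x^{0.9}$ such that every $Q$ has at most $z$ labels outside one of them.

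If $|\Lambda|<2$, take $\Lambda$ itself. Otherwise take $E$ from Lemma 4.1, and let $E[v]$ consist of $v$ and its neighbors in $E$. Let $H$ be the set of $v\in\Lambda$ with $|E[v]|>x^{0.9}$. Since $x^{0.8}\ge w^{1.2}\ge40w$,

$$|H|\le\frac{20wx}{x^{0.9}-1}\le40wx^{0.1}\le x^{0.9}.$$

Our subsets are $H$ and the sets $E[v]$ for $v\in\Lambda\setminus H$. Suppose that $Q$ has more than $z$ labels outside each of them. Then $Q\setminus H$ has more than $z$ labels, and each of these lies in more than $z$ pairs of $Q$ outside $E$. Thus $Q$ has more than $z^2/2=10p\ln x$ pairs outside $E$, a contradiction.

Apply this round with $x=L$. Apply it again to each resulting subset with $x=L^{0.9}$, replacing $Q$ by its intersection with the subset. Continue with $x=L^{0.9^j}$ until $x<w^{3/2}$. The number of final subsets is at most $\prod_{j\ge0}L^{2\cdot0.9^j}=L^{20}$. The number of labels lost from $Q$ is at most

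$$\sqrt{20p\ln L}\,\sum_{j\ge0}0.9^{j/2}\le90\sqrt{p\ln L}\le\delta p/4.\qquad∎$$

The last lemma applies the argument of Kleitman and Winston [11] to the graph of conflicts.

**Lemma 4.3:** Let $\varphi$ be unsatisfiable, and let $\Gamma\subseteq V$ have size at most $w^{3/2}$. There are at most $L$ sets of blocks, each omitting at least $\delta w/2$ blocks, such that the blocks of every conflict-free $Q\subseteq\Gamma$ lie in one of them.

**Proof:** While some $v\in Q$ conflicts with at least $\delta w/2$ remaining labels of $\Gamma$, select $v$ and delete those labels. No label of $Q$ is deleted, and there are at most $2\sqrt w/\delta$ selections. At the end, let $\Gamma'$ consist of the remaining labels that conflict with fewer than $\delta w/2$ remaining labels. Then $Q\subseteq\Gamma'$.

The selected labels determine $\Gamma'$. So the number of possible sets $\Gamma'$ is at most

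$$(w^{3/2}+1)^{2\sqrt w/\delta}\le\exp(w^{2/3})\le L.$$

For each of them take the set of blocks that it meets. Suppose that this set omits fewer than $\delta w/2$ blocks. Choose a label of $\Gamma'$ in each block that $\Gamma'$ meets, and an arbitrary value in every other block. The number of conflicting pairs is at most $\delta w^2/4+\delta w^2/2$, contradicting (4). ∎

### Proof of Proposition 4.2

Let $\varphi$ be satisfiable, and fix conflict-free values for all blocks. Choose their tags one block at a time. The next block has $4^w$ candidate labels. Their edges to the labels already chosen have not been examined, so each candidate is adjacent to all of those labels independently with probability at least $2^{-w}$. The process thus fails with probability at most $w\exp(-2^w)$. When it succeeds, the $w$ chosen labels pass every query.

Let $\varphi$ be unsatisfiable, let $G$ be as in Lemma 4.1, and let $|\Lambda|\le L$. Apply Lemma 4.3 to each subset given by Lemma 4.2. This yields at most $L^{21}$ sets of blocks, each omitting at least $\delta w/2$ blocks. They do not depend on $P$. If $\Lambda$ passes the query of $P$, then $P$ has at most $\delta p/4$ blocks outside one of these sets.

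For each fixed set, the expected number of blocks of $P$ outside it is at least $\delta p/2$. Hoeffding's inequality, which also holds without replacement [10], bounds the probability of falling $ap$ or more below the mean by $e^{-2a^2p}$. Hence $\Lambda$ passes with probability at most $L^{21}e^{-\delta^2p/8}\le1/L$. ∎

### Proof of Theorem 4.1

Choose $\beta$ with $\max\{2,\theta'\}<\beta<\theta$. Given a 3CNF formula, compute $\varphi$ by Theorem 2.1, and put $L=\lceil\exp(M^{1/\beta})\rceil$. Build the system of Proposition 4.2 with $\max\{L,\exp(w^{2/3})\}$ in place of $L$. This is allowed because $w=\Theta(\sqrt M)$ and $\beta>2$. We have $p=O(M^\sigma)$, where $\sigma=\max\{1/\beta,1/3\}<1/2$.

Now apply Proposition 4.1, obtaining a relation with $n=2L$ records. Here

$$ws=O(w^2)=O(M)=O(\ln^\beta n).$$

With probability $1-o(1)$, the relation satisfies (a) if $\varphi$ is satisfiable and (b) otherwise.

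In the satisfiable case, Lemma 2.1 also shows that the minimum entropy is $O((\ln^{\beta+1}n)/n)$ and the minimum intraclass variance is $O((\ln^\beta n)/n)$. An algorithm with either stated ratio then returns a positive disjunction of value $o(1)$, which is impossible in case (b). So any algorithm excluded by the theorem would decide $\varphi$ with bounded error.

The members of a query can be listed by examining at most $|V|^p$ sets. The construction therefore takes time $e^{O(wp)}=\exp(O(M^{1/2+\sigma}))$, which also bounds the length of its output. The total time is

$$\exp\big(O(M^{1/2+\sigma}+M^{\theta'/\beta})\big).$$

Both exponents of $M$ are less than 1, and $M\le N(\ln N)^{O(1)}$. This contradicts the hypothesis. ∎

### Dropping Positivity

The same bounds on ratios hold when we minimize over all conjunctions and disjunctions. For the upper bounds, run Theorem 3.1 on both $A$ and $1-A$.

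For the lower bounds, take $\eta=1/2$ and add $L$ white records that meet only the negated tests. In the complete case, the disjunction with at most $ws$ errors remains. In the sound case, a disjunction covering at least $L/2$ black records also covers at least $L/2$ white records, by (3). A disjunction covering fewer black records contains no negated test, so it leaves more than $L/2$ black records and all the new records uncovered. Either way, both criteria are bounded below by a positive constant.

## 5. Intractability under a Weaker Assumption

A nearly linear lower bound remains even if the Satisfiability Hypothesis fails.

**Theorem 5.1:** Let $r\ge2$ be an integer. If a randomized polynomial-time algorithm has ratio $O(n/\ln^{r^2+2}n)$ for the entropy or the intraclass variance, then 3SAT with $N$ clauses has a randomized $2^{O(N^{4/r})}$-time algorithm.

Hence, if 3SAT has no randomized $2^{O(N^\varepsilon)}$-time algorithm for some $\varepsilon>0$, both best ratios are $n/(\ln n)^{\Theta(1)}$. The proof adapts the hitting set construction of Miltersen and Vinodchandran [13], and its use by Gutfreund, Shaltiel and Ta-Shma [9] to commit a prover to one function.

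**Proof:** Let $\varphi$ come from Theorem 2.1. Put $h=\lceil(3M)^{1/r}\rceil$, and choose a prime $q\in[2h,4h]$. Identify the variables with distinct points of $\{0,\dots,h-1\}^r\subseteq\mathbb F_q^r$. A label is an axis-parallel line together with a polynomial of degree less than $h$ on that line. There are $w=rq^{r-1}$ lines, and $w\ln|V|=O(M\ln M)$. Put

$$L=\lceil\exp(M^{1/r^2})\rceil,\qquad p=\lceil5\ln L\rceil,\qquad z=\lceil(p^r\ln q+2\ln L)/\gamma\rceil.$$

To draw a query, independently choose $p$ uniform elements of $\mathbb F_q$, forming a set $P$, and $z$ uniform clauses. For each variable $x=(x_1,\dots,x_r)$ of these clauses, take the lines

$$\{(x_1,\dots,x_{i-1})\}\times\mathbb F_q\times\{a\}\qquad(1\le i\le r,\ a\in P^{r-i}).$$

A member of the query consists of one label for each of these lines. The labels must agree at common points, and their values at the variables of the chosen clauses must be bits that satisfy those clauses.

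A satisfying assignment extends to a polynomial of degree less than $h$ in each coordinate. Its restrictions to the $w$ lines pass every query. So the system is complete when $\varphi$ is satisfiable.

Let $\varphi$ be unsatisfiable and $|\Lambda|\le L$. Two distinct labels on one line agree at all coordinates in $P$ with probability at most $2^{-p}$. Except with probability $L^22^{-p}\le1/(2L)$, no two labels of $\Lambda$ do so. Fix such a $P$.

For each function $g_0:P^r\to\mathbb F_q$, define partial functions $g_i$ on $\mathbb F_q^i\times P^{r-i}$ for $i=1,\dots,r$. On a line $\{y\}\times\mathbb F_q\times\{a\}$ with $y\in\mathbb F_q^{i-1}$ and $a\in P^{r-i}$, let $g_i$ be the label of $\Lambda$ that agrees with $g_{i-1}$ on all of $\{y\}\times P\times\{a\}$. There is at most one such label. If there is none, leave $g_i$ undefined on that line. Obtain a truth assignment from $g_r$ by replacing undefined and non-Boolean values with 0. This assignment does not depend on the chosen clauses.

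Suppose that $\Lambda$ includes a member of the query. Its lines with $i=1$ cover $P^r$, and so they define a function $g_0$. By induction on $i$, its labels in direction $i$ agree with $g_i$. The assignment obtained from this $g_0$ therefore satisfies all $z$ clauses. By a union bound over $g_0$, this has probability at most $q^{p^r}e^{-\gamma z}\le L^{-2}$. Hence the system is $L$-sound.

Apply Proposition 4.1. Here $ws=O(M\ln M)=o(\ln^{r^2+1}n)$, so the assumed algorithm decides $\varphi$ as in the proof of Theorem 4.1. A query involves at most $3zrp^{r-1}$ lines, each with $q^h$ labels. The total time is therefore

$$\exp\big(O(hp^{2r-1}\ln^2q)\big)\le\exp(O(M^{3/r}))\le2^{O(N^{4/r})}.\qquad∎$$

## Appendix

### Proof of Lemma 2.1

Let side $R_i$ contain $k_i$ errors. Since $ent(x)=ent(1-x)$, concavity and monotonicity on $[0,1/2]$ give

$$Ent(D)=\sum_i\frac{|R_i|}{n}\,ent\Big(\frac{k_i}{|R_i|}\Big)\le ent\Big(\frac{k_1+k_2}{n}\Big)\le ent\Big(\frac kn\Big).$$

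Predicting 1 on $R_1$ and 0 on $R_2$ has total squared error at most $k$. The side averages do at least as well, so $Intra(D)\le k/n$.

Finally, let $D$ cover $y$ of the $m$ black records and $x$ of the $n-m$ white records. If $D$ is not positive, then $y(n-m)<xm$. It follows that $0<m<n$ and

$$\frac{m-y}{m}+\frac{x}{n-m}>1.$$

Thus $k\ge(m-y)+x>\min\{m,n-m\}$, and the trivial split has entropy $ent(m/n)\le ent(k/n)$. ∎
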